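# A Sharp Threshold for Determining the Number of Communities in Degree-corrected Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of communities in a degree-corrected stochastic block model by comparing partitions through a Hellinger-corrected likelihood ratio. Let $d$ be the smallest expected degree, $n/\kappa$ the smallest community size, and $h$ the smallest squared Hellinger distance between the connection profiles of two communities. Without knowing these quantities, the estimator is consistent when $hd\ge C(1+\log\kappa)$ and $\kappa\le c(n/\log n)^{1/3}$. The block matrix may be singular, the degree parameters may have unbounded ratios, and the number of communities may diverge. When $\kappa\to\infty$ and $d/\log\kappa\to\infty$, we find the exact threshold: the minimax error probability tends to zero if $hd\ge(2+\varepsilon)\log\kappa$ and to one if $hd\le(2-\varepsilon)\log\kappa$. In general the estimator uses exhaustive search, but its guarantee holds for any list of candidates containing the true partition.

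## 1 Introduction

Social, biological and economic networks often consist of groups of nodes that connect to the rest of the network in similar ways. The stochastic block model (SBM) of Holland et al. (1983) describes such groups. Its degree-corrected version (DCSBM), due to Karrer and Newman (2011), also gives each node its own propensity to form edges. Most methods for fitting either model take the number of communities $K_0$ as an input.

Ma, Su and Zhang (2021) estimate $K_0$ by a pseudo likelihood ratio. Their Theorem 3.4 proves consistency when the degrees are at least a large multiple of $\log n$, which weakens the polynomial growth that Wang and Bickel (2017) need for DCSBMs. Among other conditions, they assume a fixed $K_0$, a full-rank block matrix, distinct population eigenvalues and degree parameters of a common order.

Later work relaxes some of these conditions. Penalized marginal likelihood is consistent for a fixed model with diverging degree; see Cerqueira et al. (2024) for DCSBMs and Cerqueira et al. (2026) for SBMs. Bethe–Hessian methods (Le and Levina, 2022; Hwang et al., 2024; Dong and McKenzie, 2026) now reach bounded degrees in SBMs, but they count only the eigenvalues above the Kesten–Stigum threshold. Jin et al. (2023) allow weak signals and severe degree heterogeneity, with fixed $K_0$ and a nonsingular block matrix. For comparable degree parameters they require $\lambda_{K_0}^2/\lambda_1\ge C\log n$, where the $\lambda_k$ are the eigenvalues of the edge probability matrix in order of magnitude. Hu et al. (2020) and Wu et al. (2026) let $K_0$ diverge. The latter assume edge probabilities of a common order $p$, with $n^{1/3}p/K_0^2\to\infty$ and $|\lambda_{K_0}|\ge cnp/K_0$. None of these papers determines how much signal is needed to count a growing number of communities in a DCSBM.

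We answer that question, including the constant. With $\kappa$, $d$ and $h$ as in the abstract, the threshold is
$$hd=2\log\kappa .$$
It holds at every degree scale $\log\kappa\ll d\le n/3$, and it is attained without knowledge of $\kappa$, $d$ or $h$. The upper bound has no condition on rank, eigengaps or assortativity, and no bound on the ratios of the degree parameters. The lower bound uses only full-rank SBMs. Hence neither the $n$ unknown degree parameters nor a singular block matrix raises the threshold.

Several ingredients come from earlier work. Ma, Su and Zhang (2021) observed that the estimated degree parameters cancel in the ratio of two fits. Selection by pairwise Hellinger-type tests follows Birgé (2006) and Baraud (2011), and Hellinger-type separation of communities appears in Abbe and Sandon (2015). Cerqueira et al. (2026) control over-fitting by counting types, as we do. Banks et al. (2016) show that all well-fitting partitions of a symmetric SBM correlate with the true one above a first moment threshold. For a fixed large $K$, their bounds place the detection threshold for planted colouring at $d\sim2K\log K$, which is where our constant 2 comes from. Our lower bound adapts their second moment argument, which builds on Achlioptas and Naor (2005), and combines it with a subgraph expansion as in Hopkins and Steurer (2017). The main new step is a deterministic comparison of two partitions, which attains this constant for every block matrix and detects a difference of one community.

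Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. All proofs are in the Supplemental Materials.

**Notation.** For a partition $x$ of $[n]=\{1,\dots,n\}$, let $x_i$ be the block containing $i$ and $K(x)$ the number of blocks. Put $\kappa(x)=n/\min_{a\in x}|a|$, so that $K(x)\le\kappa(x)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\triangle$ is symmetric difference. Sums over $i,j$ include $i=j$. We take $n\ge3$ and set $0/0=0\log0=0$.

## 2 Methodology

### 2.1 Degree-corrected SBM

Let $z$ be the true partition and $K_0=K(z)$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=\theta_i\theta_jB_{z_iz_j}.$$
Here $\theta_i>0$, the matrix $B$ is symmetric and nonnegative, and $P_{ij}\le1$ for all $i,j$. Every parameter may depend on $n$.

### 2.2 Estimation of the number of communities

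Let $\hat d_i=\sum_jA_{ij}$. For node sets $a,b$, let $\operatorname{vol}(a)=\sum_{i\in a}\hat d_i$ and $O_{ab}=\sum_{i\in a,j\in b}A_{ij}$. The Karrer–Newman fit and profile log-likelihood of a partition $x$ are given by
$$M_{ij}(x)=\frac{O_{x_ix_j}}{\operatorname{vol}(x_i)\operatorname{vol}(x_j)},\qquad \hat P_{ij}(x)=\hat d_i\hat d_jM_{ij}(x),\qquad \ell(x)=\frac12\sum_{i,j}A_{ij}\log M_{ij}(x).$$
We compare two partitions by
$$F(x,y)=\frac12\sum_{i,j}\Big(\sqrt{\hat P_{ij}(x)}-\sqrt{\hat P_{ij}(y)}\Big)^2,\qquad T(x,y)=\frac{\ell(y)-\ell(x)+F(x,y)}2 .$$
The term $F$ is a Hellinger analogue of the pseudo likelihood ratio of Ma, Su and Zhang (2021). By construction,
$$T(x,y)+T(y,x)=F(x,y).\tag{2.1}$$
The critical value for $T(x,y)$ is based on the conditional entropy
$$H(y\mid x)=\sum_{a\in x,\,b\in y}|a\cap b|\log\frac{|a|}{|a\cap b|}.$$
Finally, the observed separation of $x$ is
$$\hat h(x)=\min_{a\ne a'\in x}\frac12\sum_{b\in x}\left(\sqrt{\frac{O_{ab}}{\operatorname{vol}(a)}}-\sqrt{\frac{O_{a'b}}{\operatorname{vol}(a')}}\right)^2,$$
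with $\hat h(x)=1$ if $K(x)=1$. For a fixed $\eta\in(0,1/10]$, set
$$\bar\kappa=\Big(\frac n{18\log n}\Big)^{1/3},\qquad\psi(x)=2\log\kappa(x)+150\eta^{-4},\qquad R(x)=\frac{\min\{\hat h(x),\eta^2\}}{\psi(x)}.$$

**Algorithm 1.** The inputs are $A$, $\eta$ and a list $\mathcal Z$ of partitions, which may depend on $A$. By default $\mathcal Z$ contains all partitions.

1. Delete each $x\in\mathcal Z$ that has $\kappa(x)>\bar\kappa$ or a block of volume zero.
2. Accept a remaining $x$ if $T(x,y)\le H(y\mid x)+n/\bar\kappa$ for every remaining $y$.
3. Let $\hat z$ maximize $R$ among the accepted partitions, and return $\hat K=K(\hat z)$. If none is accepted, return $\hat K=1$.

## 3 Theory

### 3.1 Identification

For $a,b\in z$, let $\Omega_{ab}=\sum_{i\in a,j\in b}P_{ij}$, $\Omega_a=\sum_b\Omega_{ab}$ and $\pi_{ab}=\Omega_{ab}/\Omega_a$. The probability vector $(\pi_{ab})_b$ is the connection profile of community $a$. Define
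$$\kappa=\kappa(z),\qquad d=\min_i\sum_{j\ne i}P_{ij},\qquad h=\min_{a\ne a'}\frac12\sum_b\big(\sqrt{\pi_{ab}}-\sqrt{\pi_{a'b}}\big)^2,$$
with $h=1$ if $K_0=1$.

**Assumption 1.** $\kappa\le\bar\kappa$.

**Assumption 2.** $(1-9\eta)\min\{h,\eta^2\}\,d\ge2\log\kappa+150\eta^{-4}$.

We make three comments. First, when $d>0$, we have $h>0$ exactly when no two rows of $B$ are proportional. This is necessary for identification, because two communities with proportional rows can be merged after rescaling $\theta$. It is much weaker than full rank. For example, $B_{ab}=\rho(1+t_at_b)$ with distinct $t_a\in[0,1]$ has $h>0$ and rank two for every $K_0\ge2$.

Second, since $h\le1$, Assumption 2 with $\eta=1/10$ follows from $hd\ge C(1+\log\kappa)$ for an absolute constant $C$.

Third, $h\ge\sigma^2/4$, where $\sigma$ is the smallest singular value of the matrix $(\Omega_{ab}/\sqrt{\Omega_a\Omega_b})$; see Lemma B.4. When the expected degrees have a common order, $d\sigma^2$ has the order of $\lambda_{K_0}^2/\lambda_1$. Eigenvalue conditions therefore imply lower bounds on $hd$.

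### 3.2 Properties of the candidate memberships

The first result is deterministic and holds for every graph.

**Theorem 3.1.** *Let $x,y$ be partitions whose blocks have positive volume, and let $k=\max\{\kappa(x),\kappa(y)\}$. Suppose that, for some $D>0$,*

1. *at most $n/(2k^2)$ nodes have $\hat d_i<D$;*
2. *$(1-5\eta)D\hat h(x)\ge\psi(x)$ and $(1-5\eta)D\hat h(y)\ge\psi(y)$;*
3. *$F(x,y)\le H(y\mid x)+H(x\mid y)+2n/k$.*

*Then $K(x)=K(y)$, and the blocks of $x$ and $y$ can be paired so that every pair $(a,b)$ satisfies $\operatorname{vol}(a\triangle b)\le\eta\operatorname{vol}(a\cap b)$.*

By (2.1), any two accepted partitions satisfy the third condition. Thus all well-separated accepted partitions have the same number of blocks, and over-fitting and under-fitting need no separate treatment.

### 3.3 Properties of the likelihood ratio and the estimator

**Theorem 3.2.** *Suppose Assumption 1 holds and $d>2$. With probability at least $1-e^{-n/(2\bar\kappa)}$,*

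1. *$T(z,y)\le H(y\mid z)+n/\bar\kappa$ for all $y$ with $K(y)\le\bar\kappa$;*
2. *all blocks of $z$ have positive volume, and $\hat h(z)^{1/2}\ge h^{1/2}-4d^{-1/2}$.*

Combining the two theorems gives the main result.

**Theorem 3.3.** *Under Assumptions 1 and 2,*
$$\mathbb P(\hat K\ne K_0)\le2\exp(-n^{1/3})+\mathbb P(z\notin\mathcal Z).$$
*Outside an event with the same probability bound, $\hat z$ and $z$ can be paired as in Theorem 3.1. For the default list, $\mathbb P(z\notin\mathcal Z)=0$.*

We compare this with earlier results. First, under the assumptions of Ma, Su and Zhang (2021), $\kappa$ is bounded, $h$ is bounded away from zero and $d\to\infty$. Our assumptions then hold for large $n$. Their Theorem 3.2 shows that their list of spectral partitions contains $z$ with probability tending to one. Algorithm 1 on that short list is therefore consistent, without their Assumptions 5 and 6 or their tuning sequence.

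Second, for bounded $\kappa$ and the default list, it suffices that $hd$ exceed a constant. This allows bounded degrees. For comparable degree parameters it removes both the factor $\log n$ and the rank condition of Jin et al. (2023).

Third, the required value of $hd$ grows only logarithmically in $\kappa$, whereas the conditions of Wu et al. (2026) force $hd/n^{2/3}\to\infty$. As an example, take $K_0\ge2$ equal communities with $\theta\equiv1$ and $B_{ab}=\rho(1+\mu\mathbf 1\{a=b\})$, where $0<\mu\le1$. Then $h=(\sqrt{1+\mu}-1)^2/(K_0+\mu)$, so $d\mu^2\ge CK_0\log K_0$ gives Assumption 2. The Kesten–Stigum condition requires $d\mu^2$ of order $K_0^2$.

### 3.4 The sharp threshold

Let $\mathcal P_n$ be the class of DCSBMs on $n$ nodes with $\kappa\le\kappa_n$, $d\ge d_n$ and $h\ge h_n>0$.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$. Suppose that $\kappa_n\to\infty$, $\kappa_n\le\bar\kappa$, $d_n/\log\kappa_n\to\infty$ and $d_n\le n/3$.*

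1. *If $h_nd_n\ge(2+\varepsilon)\log\kappa_n$, then Algorithm 1 with $\eta=\varepsilon/30$ and the default list satisfies, for all large $n$,*
$$\sup_{\mathcal P_n}\mathbb P(\hat K\ne K_0)\le2\exp(-n^{1/3}).$$
2. *If $h_nd_n\le(2-\varepsilon)\log\kappa_n$, then, with the infimum over all estimators,*
$$\inf_{\tilde K}\sup_{\mathcal P_n}\mathbb P(\tilde K\ne K_0)\to1.$$

The estimators in part 2 may use $(\kappa_n,d_n,h_n)$, while the one in part 1 does not. Adaptation thus costs nothing in the leading constant.

## 4 Conclusion

The minimax threshold for counting many communities in a DCSBM is $hd=2\log\kappa$, and pairwise likelihood comparisons attain it adaptively. The result has three limitations. The default search takes exponential time, and we make no claim that the threshold can be reached efficiently. The upper bound uses the smallest expected degree and need not be optimal for each individual degree sequence. Finally, we do not identify the constant when $\kappa$ or $d/\log\kappa$ is bounded, or the threshold when $\kappa>\bar\kappa$.

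# Supplemental Materials

## A Proofs of results in Section 3

### A.1 Proof of Theorem 3.1

Throughout, $a,a'$ are blocks of $x$ and $b,b'$ are blocks of $y$. Put $J_x=D\hat h(x)$ and $J_y=D\hat h(y)$. Both are at least $150\eta^{-4}$. Define $u_a\in\mathbb R^n$ by
$$u_a(j)=\left\{\frac D2\cdot\frac{\hat d_j\,O_{ax_j}}{\operatorname{vol}(a)\operatorname{vol}(x_j)}\right\}^{1/2},$$
and define $v_b$ from $y$ in the same way. For distinct blocks, $\|u_a-u_{a'}\|^2\ge J_x$ and $\|v_b-v_{b'}\|^2\ge J_y$. Moreover $F=F(x,y)=\sum_{i,j}f_{ij}$, where
$$f_{ij}=f_{ji}=\frac{\hat d_i}D\{u_{x_i}(j)-v_{y_i}(j)\}^2.$$

**Step 1. We match the blocks.** Call $(a,b)$ *matched* if $\|u_a-v_b\|^2\le150\eta^{-2}$. This bound is at most $\eta^2\min(J_x,J_y)$. By the triangle inequality, each block is matched to at most one block of the other partition. Let $W$ be the set of nodes $i$ for which $(x_i,y_i)$ is not matched, and let $\omega=\operatorname{vol}(W)/D$. Then
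$$F\ge150\eta^{-2}\omega,\qquad|W|\le\omega+n/(2k).\tag{A.1}$$

If $(a,b)$ is matched and $\operatorname{vol}(a\triangle b)\le\eta\operatorname{vol}(a\cap b)$, call $a$ and $b$ *good* and say that they are *partners*. All other blocks are *bad*. Let $\beta_x,\beta_y$ be the total sizes of the bad blocks of $x,y$, and put $\beta=\beta_x+\beta_y$. Every block has at least $n/k$ nodes, so it suffices to prove $\beta<n/k$.

An unmatched block lies in $W$. A matched bad pair satisfies $a\triangle b\subset W$ and
$$\operatorname{vol}(a)+\operatorname{vol}(b)\le(1+2/\eta)\operatorname{vol}(a\triangle b).$$
The bad blocks of both partitions therefore have total volume at most $6\operatorname{vol}(W)/\eta$. By condition 1, at least half the nodes of each block have degree at least $D$. Hence
$$\beta\le12\omega/\eta.\tag{A.2}$$

**Step 2. We bound $F$ from below.** Let $S$ be the union of the sets $a\cap b$ over good blocks $a,b$ that are not partners. It carries at most a fraction $\eta$ of the volume of any block of either partition. Write $\|u\|_*^2=\sum_{j\notin S}u(j)^2$. On each block of $x$, the quantity $\{u_a(j)-u_{a'}(j)\}^2$ is proportional to $\hat d_j$, and likewise for $y$. Thus, for distinct blocks,
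$$\|u_a-u_{a'}\|_*^2\ge(1-\eta)J_x,\qquad\|v_b-v_{b'}\|_*^2\ge(1-\eta)J_y.\tag{A.3}$$

Put $\tau_{ab}=(1-\eta)\|u_a-v_b\|_*^2$. If $a$ is good with partner $b'\ne b$, then
$$\|u_a-v_b\|_*\ge\|v_{b'}-v_b\|_*-\|u_a-v_{b'}\|\ge(1-2\eta)J_y^{1/2},$$
so $\tau_{ab}\ge(1-5\eta)J_y\ge2\log\kappa(y)$. Symmetrically, $\tau_{ab}\ge2\log\kappa(x)$ if $b$ is good and $a$ is not its partner. Define $t_{ab}$ as follows.

| Type | Blocks | $t_{ab}$ |
|---|---|---|
| I | partners | $0$ |
| II | both good, not partners | $4\log k$ |
| III | $a$ good, $b$ bad | $2\log\kappa(y)$ |
| IV | $a$ bad, $b$ good | $2\log\kappa(x)$ |
| V | both bad | $\min\{\tau_{ab},2\log k\}$ |

Then $t_{ab}\le2\tau_{ab}$ for type II, and $t_{ab}\le\tau_{ab}$ otherwise. The nodes of type II are exactly those in $S$. By the symmetry of $f$,
$$F\ge2\sum_{i\in S}\sum_{j\notin S}f_{ij}+\sum_{i\notin S}\sum_{j\notin S}f_{ij}.$$
It follows that $(1-\eta)F\ge\sum_{i:\hat d_i\ge D}t_{x_iy_i}$. Over the remaining nodes, $t_{x_iy_i}$ sums to at most $2nk^{-2}\log k\le n/k$. Therefore
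$$\sum_{a,b}|a\cap b|\,t_{ab}\le(1-\eta)F+n/k.\tag{A.4}$$

**Step 3. We bound the entropy from above.** We have
$$H(y\mid x)+H(x\mid y)=\sum_{a,b}|a\cap b|\log\frac{|a||b|}{|a\cap b|^2}.$$
By $\log s\le s-1$, a term of type I is at most $|a\triangle b|$. These terms sum to at most $2|W|\le2\omega+n/k$. For the other terms, $\log s\le s$ gives
$$|a\cap b|\log\frac{|a||b|}{|a\cap b|^2}\le|a\cap b|\,t_{ab}+2r_{ab},\qquad r_{ab}=\sqrt{|a||b|}\,e^{-t_{ab}/2}.$$
We now sum $r_{ab}$ over each type.

For type II, Cauchy–Schwarz bounds both $\sum_a\sqrt{|a|}$ and $\sum_b\sqrt{|b|}$ by $\sqrt{kn}$. The sum is at most $n/k$.

For type III, good blocks have distinct partners, so $x$ has at most $\kappa(y)$ good blocks. Hence $\sum_{a\text{ good}}\sqrt{|a|}\le\sqrt{\kappa(y)n}$. Also $\sqrt{|b|}\le|b|\sqrt{\kappa(y)/n}$. The sum is at most $\beta_y$. In the same way, type IV contributes at most $\beta_x$.

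For type V, we have $e^{-t_{ab}/2}\le k^{-1}+\Phi(u_a,v_b)$, where
$$\Phi(u,v)=\exp\{-(1-\eta)\|u-v\|_*^2/2\}.$$
The term $k^{-1}$ contributes at most $\sqrt{\beta_x\beta_y}$. By (A.3) and condition 2, $\Phi(u_a,u_{a'})\le1/\kappa(x)$ for $a\ne a'$. Thus
$$\sum_{a,a'\text{ bad}}\sqrt{|a||a'|}\,\Phi(u_a,u_{a'})\le\beta_x+\frac1{\kappa(x)}\Big(\sum_{a\text{ bad}}\sqrt{|a|}\Big)^2\le2\beta_x,$$
and the corresponding sum for $y$ is at most $2\beta_y$. The Gaussian kernel $\Phi$ is positive semidefinite, so Cauchy–Schwarz for its quadratic form yields
$$\sum_{a,b\text{ bad}}\sqrt{|a||b|}\,\Phi(u_a,v_b)\le2\sqrt{\beta_x\beta_y}.$$
Type V therefore contributes at most $3\beta/2$. Together with (A.4), these bounds give
$$H(y\mid x)+H(x\mid y)\le(1-\eta)F+4n/k+2\omega+5\beta.$$

**Step 4. We show that no block is bad.** Combining the last display with condition 3, (A.1) and (A.2),
$$150\,\omega/\eta\le\eta F\le6n/k+62\,\omega/\eta.$$
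Hence $\beta\le12\omega/\eta\le72n/(88k)<n/k$. ∎

### A.2 Proof of Theorem 3.2

For a symmetric nonnegative matrix $Q$, let
$$\Lambda(Q)=\frac12\sum_{i,j}(A_{ij}\log Q_{ij}-Q_{ij}).$$
We work on the almost sure event that $A_{ij}=0$ whenever $P_{ij}=0$. Given a partition $y$, call $c_i=z_i\cap y_i$ the *cell* of $i$, and define
$$\tilde\theta_i=\frac{\theta_i\operatorname{vol}(c_i)}{\sum_{j\in c_i}\theta_j},\qquad\tilde P_{ij}=\tilde\theta_i\tilde\theta_jM_{ij}(z),\qquad Q^y_{ij}=\tilde\theta_i\tilde\theta_j\sqrt{M_{ij}(z)M_{ij}(y)}.$$

**Step 1. We eliminate the individual degrees.** The vectors $\tilde\theta$ and $\hat d$ have the same sum on every cell. Consequently,
$$\sum_{i,j}Q^y_{ij}=\sum_{i,j}\sqrt{\hat P_{ij}(z)\hat P_{ij}(y)},\qquad\sum_{i,j}\tilde P_{ij}=\sum_{i,j}\hat P_{ij}(z)=\sum_{i,j}\hat P_{ij}(y)=\operatorname{vol}([n]).$$
It follows that $\Lambda(Q^y)-\Lambda(\tilde P)=T(z,y)$.

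The support of $\tilde P$ contains that of $A$. On it, $\log(\tilde P_{ij}/P_{ij})$ has the form $\alpha_{c_i}+\alpha_{c_j}+\gamma_{z_iz_j}$. The symmetric matrices $A$ and $\tilde P$ have equal sums on $c\times[n]$ for each cell $c$, and on $a\times a'$ for all $a,a'\in z$. Hence $\sum A_{ij}\log(\tilde P_{ij}/P_{ij})=\sum\tilde P_{ij}\log(\tilde P_{ij}/P_{ij})$, and
$$\Lambda(\tilde P)-\Lambda(P)=\frac12\sum_{i,j}\Big(\tilde P_{ij}\log\frac{\tilde P_{ij}}{P_{ij}}-\tilde P_{ij}+P_{ij}\Big)\ge0.$$
We conclude that
$$T(z,y)\le\Lambda(Q^y)-\Lambda(P).\tag{A.5}$$

**Step 2. We take a union bound.** Fix $y$ with $K(y)\le\bar\kappa$. The matrix $Q^y$ depends on $A$ only through the cell volumes and the block edge counts of $z$ and $y$. These are at most $3\bar\kappa^2$ integers in $[0,n^2)$. So $Q^y$ lies in a nonrandom set of at most $n^{6\bar\kappa^2}$ matrices, each of which satisfies the hypothesis of Lemma B.1. By Markov's inequality,
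$$\mathbb P\{\Lambda(Q^y)-\Lambda(P)>H(y\mid z)+n/\bar\kappa\}\le n^{6\bar\kappa^2}e^{\bar\kappa^2}e^{-H(y\mid z)-n/\bar\kappa}.$$
There are at most $(n+1)^{\bar\kappa^2}$ tables $(|a\cap b|)_{a\in z,b\in y}$. The number of partitions with a given table is at most
$$\prod_a\frac{|a|!}{\prod_b|a\cap b|!}\le e^{H(y\mid z)}.$$
Summing over $y$ gives a failure probability of at most $\exp(9\bar\kappa^2\log n-n/\bar\kappa)=e^{-n/(2\bar\kappa)}$. With (A.5), this proves part 1.

**Step 3. We bound the observed separation.** Take $y=z$ on the event of Step 2. By Lemma B.2(1),
$$\sum_{a,b\in z}\big(\sqrt{O_{ab}}-\sqrt{\Omega_{ab}}\big)^2\le\sum_{a,b\in z}\Big(O_{ab}\log\frac{O_{ab}}{\Omega_{ab}}-O_{ab}+\Omega_{ab}\Big)=2\{\Lambda(Q^z)-\Lambda(P)\}\le\frac{2n}{\bar\kappa}.$$
Let $w_a=(\sqrt{\Omega_{ab}})_b$ and $\hat w_a=(\sqrt{O_{ab}})_b$. Since $\|w_a\|^2=\Omega_a\ge nd/\bar\kappa$, we have $\|\hat w_a-w_a\|\le\sqrt{2/d}\,\|w_a\|$. Thus $\hat w_a\ne0$, and the normalized versions of $\hat w_a$ and $w_a$ differ by at most $2\sqrt{2/d}$. The triangle inequality gives $\{2\hat h(z)\}^{1/2}\ge(2h)^{1/2}-4\sqrt{2/d}$, which is part 2. ∎

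### A.3 Proof of Theorem 3.3

Put $D=(1-\eta)^2d$ and $k_*=\min\{\bar\kappa,\exp(\eta^2d/2-2)\}$. Suppose that $z\in\mathcal Z$, that the conclusions of Theorem 3.2 hold, and that at most $n/(2k_*^2)$ nodes have $\hat d_i<D$. By Theorem 3.2 and Lemma B.3, this fails with probability at most
$$\mathbb P(z\notin\mathcal Z)+e^{-n/(2\bar\kappa)}+e^{-n/(4\bar\kappa^2)}\le\mathbb P(z\notin\mathcal Z)+2e^{-n^{1/3}}.$$

On this event $z$ is accepted. Let $h_\eta=\min\{h,\eta^2\}$. Assumption 2 gives $\sqrt{h_\eta d}\ge4/\eta$, so Theorem 3.2(2) implies $\min\{\hat h(z),\eta^2\}\ge(1-\eta)^2h_\eta$. Hence
$$(1-5\eta)DR(\hat z)\ge(1-5\eta)DR(z)\ge\frac{(1-9\eta)h_\eta d}{\psi(z)}\ge1.$$
This verifies condition 2 of Theorem 3.1 for $z$ and $\hat z$. It also shows that $\psi(z)$ and $\psi(\hat z)$ are at most $\eta^2d$. Therefore $k=\max\{\kappa(z),\kappa(\hat z)\}\le k_*$, which gives condition 1. Both partitions are accepted and $k\le\bar\kappa$, so (2.1) gives condition 3. Theorem 3.1 completes the proof. ∎

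### A.4 Proof of Theorem 3.4

For part 1, every model in $\mathcal P_n$ satisfies $\min\{h,\eta^2\}d\ge(2+\varepsilon)\log\kappa_n$ once $n$ is large. Since $(1-9\eta)(2+\varepsilon)>2$ and $\kappa_n\to\infty$, Theorem 3.3 applies.

For part 2, put $\delta=\varepsilon/16$ and fix a prime $q\ge1/\delta$. Set
$$N=\lfloor n/2\rfloor,\qquad g=2(1-6\delta)q\log\kappa_n,\qquad p=g/N.$$
Consider the integers $r$ for which $K=K_r=(q^r-1)/(q-1)$ lies in $[\kappa_n^{1-2\delta},\kappa_n^{1-\delta}]$. Their number tends to infinity. All estimates below hold for large $n$, uniformly over these $r$.

**Step 1. We construct models with $K+1$ communities.** Index the one-dimensional subspaces of $\mathbb F_q^r$ by $[K]$. Let $\Gamma_{ab}=1$ if $a$ and $b$ are not orthogonal for the standard dot product, and $\Gamma_{ab}=0$ otherwise. Each row has $q^{r-1}$ ones, and two distinct rows share $(q-1)q^{r-2}$ ones. Thus
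$$\Gamma^2=q^{r-2}I+(q-1)q^{r-2}\mathbf 1\mathbf 1^\top.$$
The symmetric matrix $\Sigma=Kq^{1-r}\Gamma-\mathbf 1\mathbf 1^\top$ consequently satisfies
$$\Sigma\mathbf 1=0,\qquad|\Sigma_{ab}|\le1,\qquad\|\Sigma\|^2=K^2q^{-r}\le K/(q-1).\tag{A.6}$$

Given labels $\xi\in[K]^N$, define an SBM by
$$P_{ij}=\begin{cases}p(1+\Sigma_{\xi_i\xi_j}),&i,j\le N,\\0,&i,j>N,\\d_n/N,&\text{otherwise.}\end{cases}$$
The nodes after $N$ form the last community. Let $\mathcal B$ be the set of $\xi$ in which each label occurs between $(1-\delta)N/K$ and $(1+\delta)N/K$ times. For $\xi\in\mathcal B$, the model has $\kappa\le\kappa_n$ and $d\ge d_n$, and all row sums of $P$ are $(1+o(1))d_n$.

Two of the first $N$ rows with different labels agree wherever both are positive. Each has mass at least $(1-\delta)g/q$ where the other vanishes. The squared Hellinger distance between their profiles is therefore at least
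$$\frac{(1-\delta)g}{(1+o(1))qd_n}\ge\frac{(2-\varepsilon)\log\kappa_n}{d_n}\ge h_n.$$
Since $g=o(d_n)$, the squared distance from the last profile to any other tends to one, while $h_n\to0$. So the model belongs to $\mathcal P_n$.

Let $\xi$ be uniform on $[K]^N$, and let $\mathbb P_r$ be the law of $A$ given $\xi\in\mathcal B$. By Chernoff's bound,
$$\Pr(\mathcal B^c)\le2K\exp\{-\delta^2N/(3K)\}.\tag{A.7}$$
Let $\mathbb Q$ be the law obtained by replacing $\Sigma$ with zero. It does not depend on $r$. We show that the total variation distance between $\mathbb P_r$ and $\mathbb Q$ tends to zero.

Put $\gamma=p/(1-p)$ and $\chi_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$. Then
$$L:=\Pr(\mathcal B)\frac{d\mathbb P_r}{d\mathbb Q}=\mathbb E_\xi\Big[\mathbf 1_{\mathcal B}\prod_{i<j\le N}\big(1+\sqrt\gamma\,\Sigma_{\xi_i\xi_j}\chi_{ij}\big)\Big].$$
For an edge set $G$ on $[N]$, write $\Sigma_G=\prod_{ij\in G}\Sigma_{\xi_i\xi_j}$ and $c_G=\mathbb E_\xi[\mathbf 1_{\mathcal B}\Sigma_G]$. Products of distinct $\chi_{ij}$ are orthonormal under $\mathbb Q$, so
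$$\operatorname{Var}_{\mathbb Q}(L)=\sum_{G\ne\emptyset}\gamma^{|G|}c_G^2.\tag{A.8}$$
It suffices to show that this sum tends to zero. We split it at $m_0=\lceil3K^2\log n/\log(1+\delta)\rceil$ edges. Since $K^3\le n^{1-\delta}$, we have $m_0\log n=o(N/K)$.

**Step 2. We bound the terms with more than $m_0$ edges.** Let $t=(1+\delta)\gamma$, let $\xi'$ be an independent copy of $\xi$, and put $C_{ab}=\#\{i:\xi_i=a,\xi'_i=b\}$. Then
$$\sum_Gt^{|G|}c_G^2=\mathbb E\Big[\mathbf 1\{\xi,\xi'\in\mathcal B\}\prod_{i<j}\big(1+t\Sigma_{\xi_i\xi_j}\Sigma_{\xi'_i\xi'_j}\big)\Big]\le e^{tN/2}\,\mathbb E\Big[\mathbf 1\{\xi\in\mathcal B\}\,e^{t\operatorname{tr}(\Sigma C\Sigma C^\top)/2}\Big].$$
Write row $a$ of $C$ as $N_a\nu_a$, with $\nu_a$ a probability vector, and let $\nu_0$ be uniform on $[K]$. Since $\Sigma\mathbf 1=0$, replacing each $\nu_a$ by $\nu_a-\nu_0$ leaves the trace unchanged. By (A.6), for $\xi\in\mathcal B$,
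$$\frac t2\operatorname{tr}(\Sigma C\Sigma C^\top)\le\frac{t(1+\delta)N}{2(q-1)}\sum_aN_a\|\nu_a-\nu_0\|^2.$$
The factor before the sum is at most
$$(1+o(1))\frac{(1+\delta)^2(1-6\delta)}{1-\delta}\log\kappa_n\le(1-2\delta)\log\kappa_n-1\le\log K-1.$$
By Lemma B.2(2), the exponent is at most $\sum_aN_a\mathrm{KL}(\nu_a\|\nu_0)$.

Given $\xi$, the rows of $C$ are independent multinomials. Row $a$ takes at most $(N+1)^K$ values, each with probability at most $\exp\{-N_a\mathrm{KL}(\nu_a\|\nu_0)\}$. Hence
$$\sum_Gt^{|G|}c_G^2\le e^{tN/2}(N+1)^{K^2}\le n^{2K^2}.$$
The terms of (A.8) with $|G|>m_0$ thus sum to at most $(1+\delta)^{-m_0}n^{2K^2}\le n^{-K^2}$.

**Step 3. We bound the remaining terms.** We have $c_G^2\le2(\mathbb E\Sigma_G)^2+2\Pr(\mathcal B^c)^2$. There are at most $n^{2m_0}$ edge sets with $|G|\le m_0$. By (A.7), the second summand contributes $o(1)$ in total.

Suppose $G$ has $m\le m_0$ edges and $v$ non-isolated vertices. If it has a vertex of degree one, then $\mathbb E\Sigma_G=0$ because $\Sigma\mathbf 1=0$. We may therefore assume that all $v$ degrees are at least two, so $v\le m$. The number of such $G$, multiplied by $\gamma^m$, is at most
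$$(eN/v)^v(ev/2)^m(2g/N)^m\le(e^2g)^m(v/N)^{m-v}\le(e^2g)^mK^{-(m-v)}.$$
We claim that
$$K^{-(m-v)}(\mathbb E\Sigma_G)^2\le K^{-m/11}.\tag{A.9}$$
This is immediate if $m-v\ge m/11$. Otherwise, the degrees that are at least three sum to at most $3\sum(\deg-2)=6(m-v)<6m/11$. So at least $5m/11$ edges join two vertices of degree two.

From these edges, choose greedily a family in which no two edges share a vertex or are joined by an edge of $G$. Each choice removes at most five candidates, so the family has at least $m/11$ edges. Condition on the labels of all vertices outside the family. The expectation then factorizes. Each chosen edge contributes a factor $K^{-2}f_1^\top\Sigma f_2$, where $f_1,f_2\in[-1,1]^K$, and this is at most $\|\Sigma\|/K\le K^{-1/2}$ in absolute value. All other factors are at most one in absolute value, which proves (A.9).

Since $g=O(\log K)$, it follows that
$$\sum_{1\le|G|\le m_0}\gamma^{|G|}(\mathbb E\Sigma_G)^2\le\sum_{m\ge3}m\big(e^2gK^{-1/11}\big)^m\to0.$$

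**Step 4. We conclude.** By Steps 2 and 3, each $\mathbb P_r$ is within $o(1)$ of $\mathbb Q$ in total variation. Fix an integer $J$ and take $J$ distinct values of $r$. For every estimator $\tilde K$,
$$\sum_r\mathbb P_r(\tilde K=K_r+1)\le\sum_r\mathbb Q(\tilde K=K_r+1)+o(1)\le1+o(1).$$
Each $\mathbb P_r$ is a mixture of models in $\mathcal P_n$ with $K_r+1$ communities. The minimax error is therefore at least $1-1/J-o(1)$, and $J$ is arbitrary. ∎

## B Technical lemmas

**Lemma B.1.** *Fix a partition $y$. Let $Q$ be a nonrandom symmetric nonnegative matrix such that $Q_{ij}/(\theta_i\theta_j)$ depends only on the cells of $i$ and $j$. Then $\mathbb Ee^{\Lambda(Q)-\Lambda(P)}\le e^{K_0K(y)}$.*

*Proof.* Put $\Delta=P-Q$. By independence, the expectation is at most
$$\exp\Big(\frac12\sum_i\Delta_{ii}\Big)\prod_{i<j}e^{\Delta_{ij}}(1-\Delta_{ij}).$$
Each factor in the product lies in $[0,1]$, and it is at most $e^{-\Delta_{ij}^2/2}$ when $\Delta_{ij}\ge0$.

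Consider a cell $c$ with $s=\sum_{i\in c}\Delta_{ii}>0$. On $c\times c$, the entry $\Delta_{ij}$ is a fixed positive multiple of $\theta_i\theta_j$. Hence $\Delta_{ij}^2=\Delta_{ii}\Delta_{jj}$ and $0<\Delta_{ii}\le1$, which gives $\sum_{i<j\in c}\Delta_{ij}^2\ge(s^2-s)/2$. The diagonal terms and pairs within $c$ contribute at most
$$\exp\{s/2-(s^2-s)/4\}\le e^{9/16}.$$
Every other cell contributes at most one, and there are at most $K_0K(y)$ cells. ∎

The second part of the next lemma is a simple form of the entropy inequality of Achlioptas and Naor (2005).

**Lemma B.2.**

1. *For $s,t\ge0$, $\;s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$.*
2. *If $\nu$ is a probability vector on $[K]$, $K\ge3$, and $\nu_0$ is uniform, then $\mathrm{KL}(\nu\|\nu_0)\ge(\log K-1)\|\nu-\nu_0\|^2$.*

*Proof.* Part 1 follows from $\log\sqrt{t/s}\le\sqrt{t/s}-1$. For part 2, write
$$\phi(s)=s\log s-s+1=(s-1)^2\int_0^1\frac{1-w}{1+w(s-1)}\,dw.$$
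The integral decreases in $s$, and $\phi(K)\ge K(\log K-1)$. Thus $\phi(s)\ge(s-1)^2(\log K-1)/K$ on $[0,K]$. Now use $\mathrm{KL}(\nu\|\nu_0)=K^{-1}\sum_b\phi(K\nu(b))$. ∎

**Lemma B.3.** *If $0<k\le\exp(\eta^2d/2-2)$, then with probability at least $1-e^{-n/(4k^2)}$, at most $n/(2k^2)$ nodes have $\hat d_i<(1-\eta)^2d$.*

*Proof.* Let $Y_i=\mathbf 1\{\hat d_i<(1-\eta)^2d\}$. Chernoff's bound and Lemma B.2(1) give $\mathbb EY_i\le e^{-\eta^2d}\le e^{-4}k^{-2}$.

We use the following inequality of Finner (1992). If $f_1,\dots,f_n$ are nonnegative functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. Each edge enters two degrees, so
$$\mathbb Ee^{\sum_iY_i}\le\exp\{n(e^2-1)e^{-4}/(2k^2)\}\le e^{n/(4k^2)}.$$
Markov's inequality gives the result. ∎

**Lemma B.4.** *If $d>0$, then $h\ge\sigma^2/4$.*

*Proof.* The case $K_0=1$ is trivial. For $a\ne a'$, apply the matrix $(\Omega_{ab}/\sqrt{\Omega_a\Omega_b})$ to the vector with entries $\Omega_a^{-1/2}$ at $a$, $-\Omega_{a'}^{-1/2}$ at $a'$ and zero elsewhere. Using $\pi_{ab}/\Omega_b\le1/\Omega_a$, we get
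$$\sigma^2\Big(\frac1{\Omega_a}+\frac1{\Omega_{a'}}\Big)\le\sum_b\frac{(\pi_{ab}-\pi_{a'b})^2}{\Omega_b}\le2\Big(\frac1{\Omega_a}+\frac1{\Omega_{a'}}\Big)\sum_b\big(\sqrt{\pi_{ab}}-\sqrt{\pi_{a'b}}\big)^2.$$
Dividing and minimizing over $a\ne a'$ proves the claim. ∎
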